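\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\Pb}{\mathbb P}
\newcommand{\W}{\mathcal W}
\newcommand{\A}{\mathcal A}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\eps}{\epsilon}
\allowdisplaybreaks

\title{The Limit Shape of Random Constrained Optimal Transport}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The random assignment problem has the exact limit $\pi^2/6$. Under random budget
constraints, its value has been known only up to constant factors. We give an exact
asymptotic solution. The cost and constraint coefficients of a pair may follow any
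joint log-concave density, and there may be $o(n/\log n)$ constraints. We prove that
the set of values attained by $n\times n$ transport plans has a deterministic limit
shape, given by a variational formula. Whatever the density and the dimension, a
target is attainable if its halfspace depth exceeds $(\pi^2/6+\eps)/n$, and
unattainable if its depth is below $(e^{1-2\gamma}-\eps)/n$, where $\gamma$ is Euler's
constant. Both constants are optimal. A rounding algorithm carries the results on
budgets over to permutations. In particular, we obtain the exact constant and the
sharp feasibility threshold for the budgeted assignment problem of Frieze, Pegden,
Sorkin and Tkocz.
\end{abstract}

\section{Introduction}

Tang, Rahmanian, Shavlovsky, Thekumparampil, Xiao and Ying \cite{Tang} extended the
Sinkhorn algorithm to optimal transport (OT) with linear side constraints. Their first
test case is the random assignment problem under constraints. With $K$ budgets it
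reads
\begin{equation}\label{eq:example}
\OPT=\min\big\{C\cdot P:\ P\ge0,\ P\mathbf 1=P^\top\mathbf 1=\tfrac1n\mathbf 1,\
D_k\cdot P\le t_k\ \ (k=1,\dots,K)\big\},
\end{equation}
where all entries of $C,D_1,\dots,D_K$ are independent and uniform on $[0,1]$.

For $K=0$, Aldous \cite{Aldous} proved the prediction $n\,\OPT\to\pi^2/6$ of M\'ezard
and Parisi \cite{MP}. For fixed $K$, Frieze, Pegden, Sorkin and Tkocz \cite{FPST}
showed that, for budgets that are not too small, the best permutation has cost of
order $1/(nt_1\cdots t_K)$. They left the constant undetermined. We study the
following question.
\begin{center}
\fbox{\parbox{0.85\textwidth}{\centering Exactly which random side constraints can a
transport plan meet, and at what cost?}}
\end{center}

We answer it by treating the cost as one more coordinate and determining the whole set
of attainable vectors $(C\cdot P,D_1\cdot P,\dots,D_K\cdot P)$. This set encodes every
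optimal value, every feasibility threshold and the Pareto front. Two consequences for
\eqref{eq:example}, both valid for permutations as well as plans, are
\begin{align*}
\OPT&\sim\kappa_{K+1}\frac{K!}{(K+1)^K}\cdot\frac1{n\,t_1\cdots t_K}
&&(K\text{ fixed},\ t_k\to0),\\
\OPT&\sim\frac{e^{-2\gamma}}{n\,\Pb(U_1+\dots+U_K\le Kt)}
&&(K\to\infty,\ t_k=t<\tfrac12\text{ fixed}),
\end{align*}
whenever the right side tends to zero. Here the $U_k$ are independent uniform
variables, and $\kappa_p^{1/p}$ is the M\'ezard--Parisi constant in pseudo-dimension
$p$, defined in Section~\ref{sec:conv}.

\subsection{Contributions}
\begin{itemize}
\item We prove a limit shape theorem that is uniform over all log-concave densities
and allows $o(n/\log n)$ constraints (Theorem~\ref{thm:shape}). The statement is false
for a linear number of constraints.
\item We show that halfspace depth decides attainability up to a factor of about
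$1.92$ in all these dimensions, and we find the optimal constants
(Theorem~\ref{thm:depth}).
\item We round any plan that meets $d$ budgets to a permutation that exceeds them by a
relative amount $O(d^2\log^3n/n)$ (Theorem~\ref{thm:round}).
\item We solve the assignment model of \cite{FPST}, the random model of \cite{Tang},
and their versions with many constraints (Section~\ref{sec:examples}).
\end{itemize}

\subsection{Related literature}

\paragraph{Random problems with budgets}
The closest work is \cite{FPST}, which gives orders of magnitude for paths, matchings
and tours under independent costs. Frieze and Tkocz \cite{FT} obtained sharp constants
for spanning trees by Lagrangian duality, which is also our starting point. Bennett,
Frieze and Pegden \cite{BFP} study assignments with a bound on the number of edges of
one color.

\paragraph{The unconstrained problem}
W\"astlund \cite{Wast} established the M\'ezard--Parisi limit for matchings in
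pseudo-dimension $p\ge1$. Euler's constant appears in the large-$p$ expansion of
\cite{HBM}. Limits for matchings in sparse random graphs are found in
\cite{KS,BLS,ELMP}. Proposition~\ref{prop:sparse} is a variational form of this
replica-symmetric limit. Our self-contained proof combines the interpolation method
\cite{GT,FL} with the contact-point argument from the Hamilton--Jacobi approach to
mean-field models \cite{DM}. Completing a matching through expansion is a standard
device, used for instance in \cite{Wast}. Here we need it with exponentially small
failure probability.

\paragraph{Rounding and random convex sets}
Rounding matchings under several budgets by cutting alternating paths goes back to
\cite{AFK,GRSZ}. The relation between random convex hulls and depth is classical
\cite{BL}. For the convex hull of a sample, the general depth criterion loses a factor
proportional to the dimension \cite{HLO}. Theorem~\ref{thm:depth} has no such loss.

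\section{Theoretical foundations of the random constrained problem}

\paragraph{Notations}
A \emph{plan} is a nonnegative $n\times n$ matrix whose row and column sums are $1/n$.
A permutation is identified with its plan. An event holds \emph{w.h.p.} if its
probability tends to one as $n\to\infty$. Limits of random quantities are in
probability. We write $a_+=\max(a,0)$, $a\wedge b=\min(a,b)$ and $0\log0=0$.

\paragraph{Background}
Let $X$ be a random vector in $\R^d$ with a log-concave density, and let $X_{ij}$,
$1\le i,j\le n$, be independent copies. Both $d$ and the density may depend on $n$.
The coordinates of $X$ may be dependent. Put
\[
X(P)=\sum_{ij}P_{ij}X_{ij},\qquad \mathcal S_n=\{X(P):P\text{ a plan}\}.
\]
Problem \eqref{eq:example} minimizes the first coordinate over part of $\mathcal S_n$,
with $X$ uniform on $[0,1]^{K+1}$. Equality constraints correspond to slices of
$\mathcal S_n$.

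\paragraph{Variational formulation}
Let $\mathcal F$ be the set of nondecreasing functions $F:\R\to[0,1]$ that vanish on
$(-\infty,0]$. For a real random variable $Y$ and $s>0$, define
\begin{equation}\label{eq:h}
h_s[Y]=\E Y+\inf_{F\in\mathcal F}\int_0^\infty
\Big(2-e^{-s\,\E F(Y-\E Y-x)}-F(x)+F(x)\log F(x)\Big)\,dx .
\end{equation}
Set $h_s(\theta)=h_s[\theta\cdot X]$ and
\[
Z_s=\{y\in\R^d:\ \theta\cdot y\le h_s(\theta)\text{ for all }\theta\in\R^d\}.
\]
The convex sets $Z_s$ increase with $s$.

\begin{theorem}[Limit shape]\label{thm:shape}
Assume $d=o(n/\log n)$ and fix $0<\eps\le1/2$. W.h.p., for all $\theta\in\R^d$,
\[
h_{(1-\eps)n}(\theta)\le\max_P\,\theta\cdot X(P)\le h_{(1+\eps)n}(\theta).
\]
In particular, $Z_{(1-\eps)n}\subseteq\mathcal S_n\subseteq Z_{(1+\eps)n}$ w.h.p.
\end{theorem}

The proof is in Appendix~\ref{app:shape}. Because the error is measured in $s$, the
precision adapts to each direction. For the cube, it resolves a cost of order $1/n$ to
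relative error $o(1)$ while other coordinates are of order one.

Formula \eqref{eq:h} can be replaced by a simple rule at the price of a bounded
factor. The \emph{halfspace depth} of $y$ is
$\mathrm{depth}(y)=\inf_{\theta\ne0}\Pb(\theta\cdot X\ge\theta\cdot y)$.

\begin{theorem}[Depth rule]\label{thm:depth}
Assume $d=o(n/\log n)$ and fix $\eps>0$. W.h.p., for all $y\in\R^d$,
\[
n\,\mathrm{depth}(y)\ge\tfrac{\pi^2}6+\eps\ \Longrightarrow\ y\in\mathcal S_n,\qquad
n\,\mathrm{depth}(y)\le e^{1-2\gamma}-\eps\ \Longrightarrow\ y\notin\mathcal S_n .
\]
Neither $\pi^2/6=1.644\ldots$ nor $e^{1-2\gamma}=0.856\ldots$ can be improved.
\end{theorem}

The proof is in Appendix~\ref{app:depth}.

\section{Main algorithm}

\paragraph{Main idea}
Algorithm 1 turns a plan into a permutation. When costs are nonnegative, deleting an
edge never breaks a budget. We delete a few edges to make the plan integral, and then
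match the exposed vertices along short paths of cheap edges.

\begin{center}
\fbox{\parbox{0.93\textwidth}{
\textbf{Algorithm 1.} Input: a plan $P$ with $X(P)\le y$ coordinatewise, where $y>0$.
\begin{enumerate}
\item Move $x=nP$ to a vertex of the set of doubly stochastic matrices with the same
$d$ costs.
\item In the support of $x$, delete every edge at a vertex of degree at least three,
and then one edge from each remaining cycle.
\item While edges remain, move to a vertex of the set of fractional matchings on these
edges with the same $d$ costs and the same mass. Set aside each path on which the
result is integral. Delete the middle edge of every other path.
\item Complete the matching that was set aside by shortest augmenting paths. Use as
new edges only pairs with $\sum_k(X_{ij})_k/y_k\le500\,d\log n$.
\end{enumerate}}}
\end{center}

\paragraph{Complexity and guarantee}
Moving to a vertex requires only Gaussian elimination, and Step 3 has $O(\log n)$
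rounds. The algorithm therefore runs in polynomial time.

\begin{theorem}[Rounding]\label{thm:round}
Suppose $X\ge0$ and $y=y(n)>0$ is deterministic. W.h.p., if some plan has $X(P)\le y$,
then Algorithm 1 returns a permutation $P'$ with
\[
X(P')\le\big(1+O(d^2\log^3n/n)\big)\,y .
\]
The implied constant is absolute.
\end{theorem}

The proof is in Appendix~\ref{app:round}.

\section{Convergence analysis}\label{sec:conv}

In a single direction $\theta$, we face an unconstrained assignment problem. It is
convenient to write its weights as a function of their ranks. Let $R_{ij}$,
$1\le i,j\le N$, be independent and uniform on $[0,N]$. For a nonincreasing function
$\omega$, put
\[
M_N(\omega)=\frac1N\max_\pi\sum_{i=1}^N\omega(R_{i\pi(i)}).
\]
A \emph{profile} is a nonincreasing integrable function
$\omega:(0,\infty)\to[0,\infty)$ with bounded support. For a profile and
$F\in\mathcal F$, define
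\[
TF(x)=\int_0^\infty F(\omega(r)-x)\,dr,\quad
H(F)=\int_0^\infty(1-e^{-TF}),\quad
\Psi(F)=\int_0^\infty(1-F+F\log F),
\]
and let $\W(\omega)=\inf_{F\in\mathcal F}\,[H(F)+\Psi(F)]$.

\begin{proposition}\label{prop:sparse}
For every profile, $\E|M_N(\omega)-\W(\omega)|\to0$. For each $L$, the convergence is
uniform over profiles bounded by $L$ and supported in $(0,L]$. Moreover,
$|\W(\omega)-\W(\omega')|\le\|\omega-\omega'\|_{L^1}$.
\end{proposition}

For any nonincreasing $\omega$ that is integrable near zero, put
\[
V_B(\omega)=\omega(B)+\W\big((\omega-\omega(B))_+\big),\qquad
\A(\omega)=\lim_{B\to\infty}V_B(\omega).
\]
Proposition~\ref{prop:sparse} gives $V_B(\omega)=\lim_NM_N(\omega(\cdot\wedge B))$.
Hence $V_B$ is nonincreasing in $B$. Both $V_B$ and $\A$ are monotone in $\omega$ and
commute with increasing affine maps.

The next result shows that large ranks do not matter, except with exponentially small
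probability. Call a nonincreasing $\omega$ on $(0,N)$ \emph{admissible} if
\[
\omega(r)\le(\log(1/r))_+\ \text{ for all }r,\qquad
\omega(r)\ge-3r\ \text{ for }r\le2N/3 .
\]

\begin{proposition}\label{prop:local}
For each $\delta>0$ there is $B_0$ such that for each $B\ge B_0$ there are $c>0$ and
$N_0$ with the following property. For $N\ge N_0$ and every admissible $\omega$,
\[
\Pb\big(|M_N(\omega)-V_B(\omega)|>\delta\big)\le e^{-cN}.
\]
\end{proposition}

The last result evaluates $h_s$ for large $s$. The \emph{upper quantile function} $Q$
of $Y$ is defined by $\Pb(Y>Q(p))=p$.

\begin{proposition}\label{prop:limit}
Let $s\to\infty$ along a sequence, and let $Y$ have a log-concave density that may
depend on $s$. Suppose $Q(r/s)\to\omega(r)\in\R$ for every $r>0$. Then
$h_s[Y]\to\A(\omega)$. If $s=n$ and the $Y_{ij}$ are independent copies of $Y$, then
also $\max_P\sum_{ij}P_{ij}Y_{ij}\to\A(\omega)$. Furthermore,
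\[
\A(-r)=-\pi^2/6,\qquad \A(-\log r)=2\gamma-1 .
\]
\end{proposition}

The three proofs are in Appendices~\ref{app:sparse}, \ref{app:local} and
\ref{app:depth}. For $p\ge1$ we define $\kappa_p=|\A(-r^{1/p})|^p$. Thus
$\kappa_1=\pi^2/6$, and \eqref{eq:kappa} below gives
$e^{1-2\gamma}\le\kappa_p\le\pi^2/6$.

\section{Solved examples}\label{sec:examples}

The proofs for this section are in Appendix~\ref{app:examples}.

\paragraph{Small budgets}
We begin with independent power-law costs, as in \cite{FPST}. The objective is one of
the $d$ coordinates, so a single statement gives both optimal values and feasibility
thresholds.

\begin{corollary}\label{cor:small}
Fix $d$ and $p_1,\dots,p_d\ge1$, and let $p=\sum_kp_k$. Let $X$ have independent
coordinates with $\Pb(X_k\le x)=x^{p_k}$ on $[0,1]$. For positive $y=y(n)\to0$, put
\[
\Lambda=n\prod_ky_k^{p_k},\qquad
\Lambda_*=\kappa_p\,\frac{\Gamma(1+p)}{p^p}\prod_k\frac{p_k^{p_k}}{\Gamma(1+p_k)} .
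\]
If $\liminf\Lambda>\Lambda_*$, then w.h.p.\ some permutation has $X(P)\le y$. If
$\limsup\Lambda<\Lambda_*$, then w.h.p.\ no plan does.
\end{corollary}

The case $p_k=1$, $d=K+1$ is the first formula in the introduction.

\paragraph{Fixed thresholds}
Next we allow equalities in \eqref{eq:example}, as in \cite{Tang}. Let $U$ be uniform
on $[0,1]^K$. For $\lambda\in\R^K$ and $r>0$, let $z_\lambda(r)$ be the solution $z$
of $\E(z-\lambda\cdot(U-t))_+=r$.

\begin{corollary}\label{cor:fixed}
Fix $K$ and $t\in(0,1)^K$, and let any subset of the side constraints in
\eqref{eq:example} be equalities. Then
\[
n\,\OPT\to\max_\lambda\big[-\A(-z_\lambda)\big],
\]
where $\lambda_k\ge0$ for an inequality and $\lambda_k\in\R$ for an equality.
\end{corollary}

\paragraph{Many constraints}
In two regimes the answer has a closed form. The first includes the experiment of
\cite{Tang}, which has one inequality and one equality at threshold $1/2$.

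\begin{corollary}\label{cor:many}
\emph{(i)} If $K=o(n/\log n)$ and every $t_k=1/2$, then $n\,\OPT\to\pi^2/6$ for any
mixture of inequalities and equalities.

\emph{(ii)} Fix $0<t<1/2$, let every $t_k=t$ in \eqref{eq:example}, and put
$\alpha_K=\Pb(U_1+\dots+U_K\le Kt)$. If $K\to\infty$ and $n\alpha_K\to\infty$, then
$n\alpha_K\,\OPT\to e^{-2\gamma}$. The same limit holds for the best permutation.
\end{corollary}

\section{Conclusion}
We have determined the attainable set of random constrained OT for all log-concave
densities and $o(n/\log n)$ constraints. Remark~\ref{rem:linear} shows that the
description fails for linearly many constraints. We do not know the exact range of
validity in between. We also have no closed form for $\kappa_p$ when $p>1$, and
permutations under nearly $n$ constraints would need a finer rounding method.

\appendix

\section{Proof of Proposition~\ref{prop:sparse}}\label{app:sparse}

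\paragraph{Reductions}
For $F\in\mathcal F$ we have $\int_0^\infty|F(a-x)-F(b-x)|\,dx\le|a-b|$. This gives
the Lipschitz bound for $\W$. Summing over all pairs also gives
$\E|M_N(\omega)-M_N(\omega')|\le\|\omega-\omega'\|_{L^1}$. The profiles bounded by $L$
and supported in $(0,L]$ form a compact subset of $L^1$, so uniformity follows from
convergence for each profile. Both $M_N$ and $\W$ are positively homogeneous. By
approximation and scaling, we may assume that $\omega$ takes values in
$\{0,1,\dots,L\}$.

Now $NM_N(\omega)$ is the maximum weight of a matching, not necessarily perfect.
Changing one row changes it by at most $L$, so its variance is $O(N)$. It remains to
show $\E M_N(\omega)\to\W(\omega)$.

\paragraph{An enlarged model}
Keep $N$ columns and allow two kinds of rows. An \emph{ordinary} row has an edge of
weight $\omega(r)$ for each point $r$ of a unit Poisson process on the support of
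$\omega$. A \emph{pendant} row has one edge. Every edge goes to an independent uniform
column. Take a Poisson$(tN)$ number of ordinary rows. Independently take a Poisson
process of pendant rows, of which $Ng(x)$ on average have weight greater than $x$.
Here $g\ge0$ is bounded, nonincreasing and zero beyond $L$.

Let $W$ be the maximum weight of a matching and $f(t,g)=\E W/N$. If $t=0$, each column
takes its best pendant row, so $f(0,g)=\int_0^\infty(1-e^{-g})$. The model with $t=1$,
$g=0$ can be coupled to the original one so that they differ, in expectation, by
$O(\sqrt N)$ rows and $O(1)$ further edges. Hence $f(1,0)=\E M_N(\omega)+o(1)$.

Let $m_j\ge0$ be the decrease in $W$ when column $j$ is removed, and put
$\hat F(x)=\#\{j:m_j<x\}/N$. A new row with weights $w_a$ to columns $j_a$ increases
$W$ by exactly $\max_a(w_a-m_{j_a})_+$. Its conditional mean gain is therefore
$H(\hat F)$ if it is ordinary, and $\phi_v:=\int_0^v\hat F$ if it is pendant with
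weight $v$. Differentiating Poisson expectations gives
\[
\partial_tf=\E H(\hat F),\qquad D_gf[g']=\E\langle g',\hat F\rangle,
\]
where the inner product is that of $L^2(0,\infty)$.

For $a\ge0$ and $b\in[0,1]$ we have $1-e^{-a}\le1-b+b\log b+ab$, with equality at
$b=e^{-a}$. Also $\langle G,TF\rangle=\langle TG,F\rangle$. Thus, for
$F,G\in\mathcal F$,
\begin{equation}\label{eq:tangent}
H(F)\le\Psi(G)+\langle TG,F\rangle,\quad\text{with equality if }G=e^{-TF}
\text{ on }(0,\infty).
\end{equation}

\paragraph{Upper bound}
By \eqref{eq:tangent}, the derivative of $t\mapsto f(t,(1-t)TG)$ is at most $\Psi(G)$.
Its value at $t=0$ is $H(G)$. So $f(1,0)\le H(G)+\Psi(G)$ for every $G\in\mathcal F$.

\paragraph{Lower bound}
Let $\mathcal G$ consist of the $G\in\mathcal F$ that are constant on each $(v-1,v]$,
$v=1,\dots,L$, and equal one beyond $L$. This is a compact convex set of finite
dimension. Fix $\delta>0$. For $G\in\mathcal G$ and $\xi\in[0,2\delta]^L$, put
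\[
\Phi(t,G,\xi)=f\Big(t,(1-t)TG+\sum_{v=1}^L\xi_v1_{(0,v)}\Big)+(1-t)\Psi(G)
+\frac{2L}\delta\sum_{v=1}^L(\xi_v-\delta)^2 .
\]
All weights in this model are integers, so $\hat F\in\mathcal G$. The function
$\psi(t)=\min_{G,\xi}\Phi(t,G,\xi)$ is Lipschitz. It satisfies
$\psi(0)\ge\W(\omega)$ and $\psi(1)\le f(1,0)+L^2\delta$. Since $\delta$ is arbitrary,
it suffices to prove $\psi'(t)\ge-O(N^{-1/4})$ almost everywhere, uniformly in $t$.

Fix $t\in(0,1)$ at which $\psi$ is differentiable, and a minimizer $(G,\xi)$. Write
$\bar F=\E\hat F$. Vary $G$ along a segment in $\mathcal G$. By convexity of $\Psi$,
the first-order condition shows that $G$ minimizes
$\Psi(G')+\langle TG',\bar F\rangle$ over $G'\in\mathcal G$. By \eqref{eq:tangent},
this minimum is $H(\bar F)$. Therefore
\begin{equation}\label{eq:jensen}
\psi'(t)=\partial_t\Phi(t,G,\xi)=\E H(\hat F)-H(\bar F).
\end{equation}

We now show that $\hat F$ concentrates at this minimizer. Since
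$\partial_{\xi_v}f=\E\phi_v\in[0,L]$, the penalty forces
$\xi_v\in[3\delta/4,\delta]$, and so $\E\phi_v=(4L/\delta)(\delta-\xi_v)$. Take
$\eta=N^{-1/4}\le\delta$. Add a Poisson$(\eta N)$ number of pendant rows of weight
$v$, and let $N\Delta$ be the conditional mean gain given the current graph.
Minimality in $\xi_v$ gives
\[
\E\Delta\ge\eta\,\E\phi_v-2L\eta^2/\delta .
\]
On the other hand, the joint gain of several new rows is at most the sum of their
separate gains. Indeed, in the symmetric difference of the old and new optimal
matchings, every new row that is used ends an alternating path. By parity, no such
path has new rows at both ends, and components without a new row gain nothing. Hence
$\Delta\le\eta\phi_v$ pointwise.

Adding one row to the current graph changes $N\Delta$ by at most $L$. The Poincar\'e
inequality for Poisson processes then gives $\operatorname{Var}\Delta=O(1/N)$. Thus
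\[
\E|\phi_v-\E\phi_v|\le4L\eta/\delta+O(N^{-1/2}/\eta)=O(N^{-1/4}).
\]
The values of $\hat F$ are the differences $\phi_v-\phi_{v-1}$, and $H$ is Lipschitz
on $\mathcal G$. So the right side of \eqref{eq:jensen} is $O(N^{-1/4})$. \qed

\section{Proof of Proposition~\ref{prop:local}}\label{app:local}

Put $b_0=1$ and $b_{i+1}=\lceil3b_i/2\rceil$. A \emph{scale} is an index $i$ with
$b_i\le N/2$. For each scale, let $\rho_i$ be the least $\rho$ such that every set of
$b_i$ rows has at least $b_{i+1}$ neighbors through pairs of rank at most $\rho$.
Define $\rho_i'$ in the same way for columns. We will use $b_{i+1}\le2b_i$ and
$\sum_{j\le i}b_j\le3b_i$.

\begin{lemma}\label{lem:path}
A matching with $j$ unmatched rows, $1\le j\le N/2$, has an augmenting path whose new
edges can be charged as follows. Each scale $i$ with $2b_i>j$ pays for at most one
edge of rank at most $\rho_i$ and at most one edge of rank at most $\rho_i'$.
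\end{lemma}

\begin{proof}
Take the largest $i$ with $b_i\le j$, and start from $b_i$ unmatched rows. They have
$b_{i+1}$ neighbors through ranks at most $\rho_i$. If one of these is unmatched,
stop. Otherwise continue from their $b_{i+1}$ partners at the next scale. Unless it
stops, this search reaches more than $N/2$ matching edges. The same holds for the
search from the unmatched columns. Two searches that do not stop therefore share a
matching edge. This gives an augmenting walk, which contains an augmenting path.
\end{proof}

\begin{lemma}\label{lem:expand}
There is an absolute constant $C_0$ such that, for each $v\in(0,1]$ and all large $N$,
\[
\Pb\Big(\sum_{i:\,b_i\le vN}b_i\rho_i>C_0\sqrt v\,N\Big)\le e^{-vN},
\]
where the sum is over scales. Also $\Pb(\max_i\rho_i>20\log N)\to0$.
\end{lemma}

\begin{proof}
Fix integers $k_i\in\{0,\dots,N\}$ for the scales in the sum. Suppose $\rho_i>k_i$ for
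all of them. Then there are row sets $S_i$ of size $b_i$ and column sets $T_i$ of size
$b_{i+1}-1\le3N/4$ such that no pair in $S_i\times T_i^c$ has rank at most $k_i$.
Scale $i$ allows at most $(eN/b_i)^{3b_i}$ choices of sets. Since
$\log(ex)\le2\sqrt x$, the total number of choices is at most $\exp(C_1\sqrt v\,N)$
for an absolute $C_1$.

Fix the sets. For each row, use only the condition with the largest $k_i$ that
involves it. Rows are independent, so the probability is at most
$\exp(-\frac14\sum_a\max_{i:\,a\in S_i}k_i)$. Furthermore,
\[
\sum_a\max_{i:\,a\in S_i}k_i=\int_0^\infty\Big|\bigcup_{k_i>x}S_i\Big|\,dx
\ge\frac13\int_0^\infty\sum_{k_i>x}b_i\,dx=\frac13\sum_ib_ik_i .
\]
On the event in the statement, the choice $k_i=\lceil\rho_i\rceil-1$ has
$\sum b_ik_i\ge(C_0-3)\sqrt v\,N$. There are $e^{O(\log^2N)}$ sequences $(k_i)$. A
union bound proves the first claim with $C_0=12(C_1+2)+3$. For a single scale, the
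same count gives $\Pb(\rho_i>20\log N)\le(eN)^{3b_i}N^{-5b_i}$. Summing proves the
second claim.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:local}]
Choose $A\ge1$ with $e^{-A}\le\delta/20$. Choose $v\le1/2$ with
$18(A+C_0)\sqrt v\le\delta/2$, and put $B_0=2/v^4$. Let $B\ge B_0$ and
$\bar\omega(r)=\omega(r\wedge B)\wedge A$.

The profile $\bar\omega-\omega(B)$ is bounded by $A+3B$ and supported in $(0,B]$. It
is within $e^{-A}$ of $(\omega-\omega(B))_+$ in $L^1$. Proposition~\ref{prop:sparse}
and the bounded differences inequality, applied to rows, give
\begin{equation}\label{eq:trunc}
|M_N(\bar\omega)-V_B(\omega)|\le\delta/2
\end{equation}
except with exponentially small probability, uniformly in $\omega$.

\emph{Upper bound.} Let $E=\sum_{ij}(\omega(R_{ij})-A)_+$. Admissibility gives
$\E e^{E/2}\le(1+e^{-A}/N)^{N^2}\le e^{\delta N/20}$. Thus $E\le\delta N/2$ except
with probability $e^{-\delta N/5}$. Now use $M_N(\omega)\le M_N(\bar\omega)+E/N$ and
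\eqref{eq:trunc}.

\emph{Lower bound.} Take an optimal permutation for $\bar\omega$. Keep its edges of
rank at most $B$, and extend them to a maximal matching among such edges. Since
$\omega(B)\le0$, this matching has weight at least $NM_N(\bar\omega)$ for the weights
$\omega\wedge A$. No pair of rank at most $B$ joins two unmatched vertices. So at most
$v^2N$ rows are unmatched, except with probability $4^Ne^{-Bv^4N}\le(4/e^2)^N$.

Assume the bounds of Lemma~\ref{lem:expand} with parameters $v$ and $1$, for both rows
and columns. They imply
$\rho_i,\rho_i'\le\max(C_0\sqrt v\,N,\,C_0/v)\le2N/3$ for large $N$. Complete the
matching using Lemma~\ref{lem:path}. Scale $i$ takes part in at most
$\min(2b_i,v^2N)$ augmentations. An added edge of rank $\rho$ has weight at least
$-3\rho$, and each removed edge has weight at most $A$. Splitting the scales at
$b_i=vN$, the loss charged to the row searches is at most
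\[
2\sum_{b_i\le vN}b_i(A+3\rho_i)+v\sum_ib_i(A+3\rho_i)\le9(A+C_0)\sqrt v\,N .
\]
The column searches obey the same bound. Hence
$M_N(\omega)\ge M_N(\bar\omega)-\delta/2$, and \eqref{eq:trunc} finishes the proof.
\end{proof}

\section{Proof of Theorem~\ref{thm:shape}}\label{app:shape}

\paragraph{One direction}
Let $Y$ have mean zero, log-concave density $g$ and upper quantile function $Q$. We
use two standard facts \cite[Section 5]{LV}: $1/e\le\Pb(Y>0)\le1-1/e$, and
$g\le(\operatorname{Var}Y)^{-1/2}$. In particular $Q(1/3)>0>Q(2/3)$.

The function $I(p)=g(Q(p))=-1/Q'(p)$ is positive on $(0,1)$. It is concave, because
$I'(p)=-(\log g)'(Q(p))$ is nonincreasing. Consequently,
\begin{equation}\label{eq:mono}
I(p)/p\text{ is nonincreasing},\qquad I(p)/(1-p)\text{ is nondecreasing}.
\end{equation}
For $s\ge3$, put
\[
q_s=Q(1/s),\qquad\sigma_s=\frac1{sI(1/s)},\qquad
\omega_s(r)=\frac{Q(r/s)-q_s}{\sigma_s}.
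\]
Then $\omega_s(1)=0$ and $-\omega_s'(r)=I(1/s)/I(r/s)$. By \eqref{eq:mono}, this ratio
is at most $1/r$ for $r\le1$, and at most $3$ for $1\le r\le2s/3$. So $\omega_n$ is
admissible with $N=n$.

By definition $h_s[Y]=\W(Q(\cdot/s)_+)$, where the profile is zero beyond $s$. The
function $(Q(\cdot/s)_+-q_s)/\sigma_s$ agrees with $\omega_s$ on $(0,s/3]$. It is
admissible for every $N$, since its least value is
$-q_s/\sigma_s\ge\omega_s(2s/3)\ge-2s$. Apply Propositions~\ref{prop:sparse} and
\ref{prop:local} to it and let $N\to\infty$. We obtain
\begin{equation}\label{eq:hlocal}
\big|h_s[Y]-q_s-\sigma_sV_B(\omega_s)\big|\le\delta\sigma_s
\qquad\text{for }B\ge B_0(\delta),\ s\ge3B .
\end{equation}
By Birkhoff's theorem, $\max_P\sum P_{ij}Y_{ij}$ has the law of
$q_n+\sigma_nM_n(\omega_n)$. So there is $c=c(\delta)>0$ such that, for large $n$ and
uniformly in $Y$,
\begin{equation}\label{eq:conc}
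\Pb\Big(\Big|\max_P\sum_{ij}P_{ij}Y_{ij}-h_n[Y]\Big|>2\delta\sigma_n\Big)\le e^{-cn}.
\end{equation}

\begin{lemma}\label{lem:gap}
For $n\ge200$ and $n/2\le s<s'\le2n$, we have
$h_{s'}[Y]-h_s[Y]\ge\sigma_n\log(s'/s)/48$.
\end{lemma}

\begin{proof}
Fix $n$ and let $N\to\infty$. Take an optimal matching for the profile
$Q(\cdot/s)_+$ that uses only positive edges. No pair of rank below $s/3$ joins two
unmatched vertices. So it has at least $3N/4$ edges, except with probability
$4^Ne^{-sN/48}\to0$. The whole graph has $N/4+o(N)$ pairs of rank below $1/4$. Thus at
least $N/2-o(N)$ matching edges have rank $r\ge1/4$.

Passing from $s$ to $s'$ decreases no weight. By \eqref{eq:mono}, it increases the
weight of each of these edges by
\[
\int_{r/s'}^{r/s}\frac{dp}{I(p)}\ge\frac{\log(s'/s)}{8nI(1/(8n))}
\ge\frac{\sigma_n}{24}\log(s'/s).
\]
Now apply Proposition~\ref{prop:sparse}.
\end{proof}

\paragraph{All directions}
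The theorem is invariant under invertible affine maps, so assume that $X$ has mean
zero and identity covariance. For unit $\theta$ and $Y=\theta\cdot X$, the density
bound gives $\sigma_n\ge1/n$. Use \eqref{eq:conc} with $\delta=\eps/400$, together
with Lemma~\ref{lem:gap}. Except with probability $e^{-cn}$, both inequalities of the
theorem hold at $\theta$ with margin $\eps/(200n)$.

An $n^{-4}$-net of the unit sphere has at most $(3n^4)^d=e^{o(n)}$ points. So w.h.p.\
these margins hold on the whole net. By Proposition~\ref{prop:sparse} and the
monotone coupling, $|h_s(\theta)-h_s(\theta')|\le s\,\E|(\theta-\theta')\cdot X|
\le s|\theta-\theta'|$. By Markov's inequality, $\max_{ij}|X_{ij}|\le n^2$ w.h.p., and
then $\theta\mapsto\max_P\theta\cdot X(P)$ is $n^2$-Lipschitz. Passing from the net to
the sphere therefore costs $O(n^{-2})$, which is less than the margin. Homogeneity
gives all $\theta$. The inclusions follow because $\mathcal S_n$ is compact and
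convex. \qed

\begin{remark}\label{rem:convex}
The function $h_s$ is convex. To see this, center $X$ and give each of $N^2$ pairs an
independent copy of $X$ with probability $s/N$, and the vector $0$ otherwise. The
largest value of $\theta\cdot\sum X_{ij}/N$ over partial matchings is convex in
$\theta$. It converges to $h_s(\theta)$ by Proposition~\ref{prop:sparse}.
\end{remark}

\section{Proofs of Proposition~\ref{prop:limit} and Theorem~\ref{thm:depth}}
\label{app:depth}

\begin{proof}[Proof of Proposition~\ref{prop:limit}]
Both \eqref{eq:hlocal} and \eqref{eq:conc} are unchanged by translating $Y$. By
\eqref{eq:mono}, $\sigma_s\log2\le Q(1/s)-Q(2/s)$, so $\sigma_s$ is bounded. The bound
$\omega_s(r)\le(\log(1/r))_+$ lets us use dominated convergence and the $L^1$
continuity of $\W$. This gives
$q_s+\sigma_sV_B(\omega_s)=V_B(Q(\cdot/s))\to V_B(\omega)$. Now let $B\to\infty$ and
$\delta\to0$ in \eqref{eq:hlocal} and \eqref{eq:conc} to obtain both limits.

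For $Y=-nU$ with $U$ uniform on $[0,1]$, we have $Q(r/n)=-r$. The minimum total cost
of an assignment with uniform costs tends to $\pi^2/6$ \cite{Aldous}. Hence
$\A(-r)=-\pi^2/6$.

For the last value, put $\mathrm{Ein}(a)=\int_0^\infty(1-e^{-ae^{-x}})\,dx$. Recall
that $\mathrm{Ein}(a)=\log a+\gamma+\int_a^\infty e^{-u}\,du/u$. For the profile
$(\log(B/r))_+$, we have $TF(x)=BJe^{-x}$ with $J=\int_0^\infty e^{-x}F(x)\,dx$. So
$H(F)=\mathrm{Ein}(BJ)$. The scalar inequality before \eqref{eq:tangent} gives
$\Psi(F)\ge\mathrm{Ein}(a)-aJ$ for every $a>0$, with equality for
$F(x)=e^{-ae^{-x}}$.

If $\Psi(F)<\infty$ then $J>0$, and the choice $a=1/J$ shows that
$H(F)+\Psi(F)\ge\log B+2\gamma-1$. The equality case with $a=\sqrt B$ has
$J=(1-e^{-a})/a$ and attains this bound up to $o(1)$. Hence
$V_B(-\log r)\to2\gamma-1$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:depth}]
We claim that, as $s\to\infty$ and uniformly over log-concave $Y$,
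\begin{equation}\label{eq:kappa}
e^{1-2\gamma}-o(1)\le s\,\Pb(Y>h_s[Y])\le\pi^2/6+o(1).
\end{equation}
Take any sequence of such $Y$, normalized so that $q_s=0$ and $\sigma_s=1$. By
\eqref{eq:mono} and Helly's selection theorem, $-\omega_s'$ converges along a
subsequence to a function $D$. This function has $D(1)=1$, $D$ nonincreasing and
$rD(r)$ nondecreasing. So $\omega_s$ converges to $\omega(r)=-\int_1^rD$, which is
strictly decreasing, convex in $r$ and concave in $\log r$. For all $a,r>0$,
\[
\omega(a)-D(a)(r-a)\le\omega(r)\le\omega(a)-aD(a)\log(r/a).
\]
Apply $\A$, with $a=\pi^2/6$ on the left and $a=e^{1-2\gamma}$ on the right.
Proposition~\ref{prop:limit} gives
\[
\omega(\pi^2/6)\le\A(\omega)\le\omega(e^{1-2\gamma}).
\]
Since $s\,\Pb(Y>h_s[Y])\to\omega^{-1}(\A(\omega))$, this proves \eqref{eq:kappa}.

A point $y$ lies in $Z_s$ exactly when
$\Pb(\theta\cdot X\ge\theta\cdot y)\ge\Pb(\theta\cdot X>h_s(\theta))$ for all
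$\theta\ne0$. Both implications now follow from \eqref{eq:kappa} and
Theorem~\ref{thm:shape}, applied with a smaller $\eps$.

For optimality, take $d=1$. The uniform law has $\omega_s\to1-r$, so it attains the
upper bound in \eqref{eq:kappa}. The Gaussian law has $\omega_s\to-\log r$, so it
attains the lower bound.
\end{proof}

\begin{remark}\label{rem:linear}
Theorem~\ref{thm:shape} fails for $d=\lfloor\alpha n\rfloor$, for every $\alpha>0$.
Let $X$ be standard Gaussian, so that $Z_s$ is a ball of some radius $h_s$.
Proposition~\ref{prop:limit}, applied to $q_n(X_1-q_n)$, gives
$h_{an}^2-h_n^2\to2\log a$. The permutation that maximizes the first coordinate is
independent of the other coordinates. Its image therefore has squared norm
$h_n^2+\alpha+o(1)$. This lies outside $Z_{(1+\eps)n}$ when $2\log(1+\eps)<\alpha$.
\end{remark}

\section{Proof of Theorem~\ref{thm:round}}\label{app:round}

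After Step 1, $x$ lies in a face of the Birkhoff polytope of dimension at most $d$. So
the graph of its fractional entries has cycle rank at most $d$ and minimum degree at
least two. It follows that $\sum_v(\deg v-2)\le2d$ in this graph. Step 2 thus deletes
at most $6d+d$ edges, and it leaves disjoint paths.

The fractional matchings on disjoint paths form a product of integral polytopes. A
vertex of its section by $d+1$ equations is integral on all but $d+1$ factors. Each
round of Step 3 therefore deletes at most $d+1$ edges and halves the longest path. A
deletion loses mass at most one and increases no cost. So Step 3 yields a matching
with total cost vector at most $ny$ and with $O(d\log n)$ unmatched rows.

Put $\xi=\sum_kX_k/y_k$. This variable is nonnegative and has a log-concave density.
If $X(P)\le y$, then $\sum P_{ij}\xi_{ij}\le d$. As $P_{ij}\le1/n$, at least $n/2$
pairs have $\xi_{ij}\le2d$. When $\Pb(\xi\le2d)<1/(4n)$, this event has probability
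$o(1)$ and there is nothing to prove.

Otherwise the increasing quantile function $\tilde Q$ of $\xi$ has
$\tilde Q(1/(4n))\le2d$. By \eqref{eq:mono}, applied to $-\xi$, we have
$\tilde Q'(p)\le3\tilde Q'(p')$ for $p'\le p\le2/3$. Averaging over $p'\le1/(4n)$
gives $\tilde Q'(p)\le24dn$ for $1/(4n)\le p\le2/3$. Hence
$\tilde Q(r/n)\le2d+24dr$ for $r\le2n/3$.

Rank the pairs by increasing $\xi$. Step 4 then allows every pair of rank at most
$20\log n$. By Lemmas~\ref{lem:path} and \ref{lem:expand}, w.h.p.\ every imperfect
matching has an allowed augmenting path of length $O(\log n)$. (If more than $n/2$
rows are unmatched, the last scale gives a path of length one.) The edges added in
Step 4 thus have total $\xi$ at most
$O(d\log n)\cdot O(\log n)\cdot500d\log n$. Since $(X_{ij})_k\le y_k\xi_{ij}$, the
theorem follows. \qed

\section{Proofs of the corollaries}\label{app:examples}

We use a standard fact about concave functions on an open convex set. If they converge
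pointwise to a finite limit, the convergence is locally uniform. If the limit also has
a nonempty compact set of maximizers, the suprema converge. Passing to subsequences
gives the same statements for convergence in probability.

\begin{proof}[Proof of Corollary~\ref{cor:small}]
By monotonicity we may assume that $\Lambda$ is a positive constant different from
$\Lambda_*$. Indeed, we can shrink $y$, or raise its smallest coordinates, while
keeping $y\to0$. For $u$ in the open probability simplex, put
$\xi_u=\sum_ku_kX_k/y_k$. For fixed $z>0$ and large $n$, the Dirichlet integral gives
\[
n\,\Pb(\xi_u\le z)=c(u)z^p,\qquad
c(u)=\frac{\Lambda}{\Gamma(1+p)}\prod_k\frac{\Gamma(1+p_k)}{u_k^{p_k}} .
\]
By Proposition~\ref{prop:limit}, the concave functions
$m_n(u)=\min_P\sum_ku_kX_k(P)/y_k$ converge to $(\kappa_p/c(u))^{1/p}$. The limit has
its unique maximum at $u_k=p_k/p$. The minimax theorem now gives
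\[
\min_P\max_k\frac{X_k(P)}{y_k}=\sup_um_n(u)\to(\Lambda_*/\Lambda)^{1/p}.
\]
This settles the case $\Lambda<\Lambda_*$. If $\Lambda>\Lambda_*$, apply
Theorem~\ref{thm:round} to $ay$ for a constant $a$ with
$(\Lambda_*/\Lambda)^{1/p}<a<1$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:fixed}]
By duality, $n\,\OPT$ is the supremum, over the stated cone, of
\[
m_n(\lambda)=\min_P\Big[nC\cdot P+\sum_k\lambda_k(D_k\cdot P-t_k)\Big].
\]
For fixed $z$ and $\lambda$ and large $n$, we have
$n\,\Pb(nC_{11}+\lambda\cdot(U-t)\le z)=\E(z-\lambda\cdot(U-t))_+$.
Proposition~\ref{prop:limit} gives $m_n(\lambda)\to m(\lambda):=-\A(-z_\lambda)$ on
all of $\R^K$. By \eqref{eq:kappa}, $m(\lambda)\le z_\lambda(\pi^2/6)$.

Since $t$ is interior to the cube, there is $c>0$ with
$\Pb(\lambda\cdot(U-t)\le-c|\lambda|)\ge c$ for all $\lambda$. So
$m(\lambda)\le\pi^2/(6c)-c|\lambda|$. Concavity and locally uniform convergence now
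show that the suprema over the cone converge.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:many}]
(i) The lower bound is the unconstrained limit. For the upper bound, by
Theorem~\ref{thm:depth} it suffices to show that $(z,\frac12,\dots,\frac12)$ has depth
at least $z$ when $0<z\le1/2$. A halfspace through this point that contains the center
of the cube has probability at least $1/2$. Any other one has the form
$\{C_{11}+S\le z\}$, with $S$ symmetric and independent of $C_{11}$. Let $G$ be the
uniform distribution function. The probability of this halfspace is
$\frac12\E[G(z+S)+G(z-S)]$, which is at least $z$.

(ii) Here $K=O(\log n)$. Put $S=\sum_kU_k-Kt$. The sharp large deviation estimate
\cite{Petrov} gives $\Pb(\beta S\le x)/\alpha_K\to e^x$ for fixed $x$, where $\beta>0$
is the Cram\'er tilt at $t$. Fix $b>0$, and put $z=b/(n\alpha_K)\to0$ and
$y=(z,t,\dots,t)$.

By duality, $\OPT\le z$ exactly when $\min_P\theta\cdot(X(P)-y)\le0$ for all
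$\theta\ge0$. By Theorem~\ref{thm:shape}, w.h.p.\ this minimum lies between the
functions $a_s(\theta)=-h_s(-\theta)-\theta\cdot y$ for $s=(1\pm\eps)n$. These
functions are homogeneous, symmetric in the $K$ budget coordinates, and concave by
Remark~\ref{rem:convex}. Averaging over the symmetries cannot decrease them. By
continuity, it therefore suffices to test their sign at
$\theta_u=(u/z,\beta,\dots,\beta)$ for $u>0$.

Integrating over $C_{11}$ gives
\[
s\,\Pb\big(uC_{11}/z+\beta S\le x\big)
=\frac{bs}{nu}\int_0^{u/z}\frac{\Pb(\beta S\le x-w)}{\alpha_K}\,dw
\to\frac{b(1\pm\eps)}u\,e^x .
\]
Dominated convergence applies because the distribution function of $S$ is log-concave.
Proposition~\ref{prop:limit} now yields
\[
a_s(\theta_u)\to1-2\gamma+\log\frac u{b(1\pm\eps)}-u .
\]
The limit is maximal at $u=1$, so
$\sup_ua_s(\theta_u)\to-2\gamma-\log(b(1\pm\eps))$. As $\eps$ is arbitrary, w.h.p.\
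$\OPT\le z$ if $b>e^{-2\gamma}$, and $\OPT>z$ if $b<e^{-2\gamma}$.

For permutations, replace $t$ by $(1-n^{-1/2})t$. This changes $Kt$ by $o(1)$, so it
changes none of the limits above. Theorem~\ref{thm:round} then gives a permutation
that meets the original budgets and has cost at most $(1+o(1))z$.
\end{proof}

\end{document}
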